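\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eod}{\ensuremath{\hfill\Box}}

\title{A short convergence proof for the Bregman forward-reflected-backward splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ananduta and Grammatico on the convergence of the Bregman forward-reflected-backward splitting. We append a solution to the trajectory, as if it were the next iterate, and sum by parts. The resulting inequality yields boundedness, vanishing steps, and convergence of the whole sequence. The proof covers the full range of step sizes, establishes that every iterate exists, and does not need the forward operator to be monotone.
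\end{abstract}

\section{Introduction}

Many equilibrium problems have probability distributions among their unknowns. Examples are matrix games and the mixed-strategy extensions of games with on/off decisions, which arise in energy management and in networked markets \cite{AG}. Their optimality conditions often ask for a zero of the sum of two monotone operators, one of which is Lipschitz continuous. Splitting methods based on Bregman distances suit these problems, because the entropic projection onto a simplex has an explicit formula.

The forward-reflected-backward (FoRB) method of Malitsky and Tam \cite{MT} solves such inclusions with one evaluation of the Lipschitz operator per iteration, and its step-size bound is sharp \cite{Shehu}. Ananduta and Grammatico extend it to Legendre regularizers and diagonal step sizes. Their main theorem \cite[Thm.~1]{AG}, on which all their equilibrium seeking algorithms rest, states that this Bregman version (B-FoRB) converges whenever some solution is interior to the domain of the regularizer. The works \cite{KLL,JM} derive complexity bounds for closely related Bregman schemes, and \cite{IRS} treats monotone inclusions in reflexive Banach spaces. The framework of \cite{MBG} contains FoRB, but its kernels are Lipschitz continuous, which excludes the entropy. For saddle-point problems on simplices, \cite{Orabona} proves convergence of the entropic method without an interior solution, under a smaller step-size bound.

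The convergence proofs in \cite{MT,AG,MBG} follow a common plan. They add correction terms to the distance from a solution, in order to obtain a decreasing energy. They then show that the energy controls the distance and that both have the same limit, and they finish with a uniqueness argument for cluster points. In the Bregman case, one must also keep the cluster points away from the boundary of the domain.

We do not construct a decreasing energy. Instead, we regard the distance from the current iterate to a solution as one more step of the trajectory, so that the estimate which bounds the steps also bounds this distance. Several ideas in our argument come from earlier work. The form \eqref{eq:incl} of the iteration appears in \cite{MT,AG} and is the starting point of \cite{MBG}. Using the comparison point as a last iterate is a device from online learning; it is applied to the regret of optimistic mirror descent in \cite[Thm.~B.4]{MP}. Sums of squared steps are bounded through nonnegative regret in \cite{APFS}. Restarting an estimate near a cluster point goes back at least to Popov \cite{Popov}, see also \cite[Sec.~4]{Orabona}. By combining these ideas, we make the following contributions:
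\begin{itemize}
\item We derive \cite[Thm.~1]{AG}, under weaker hypotheses, from a single inequality along the extended path (Section~\ref{sec:main}).
\item We use outside results only to show that the backward step is everywhere defined and continuous. This settles the existence of the iterates, which the argument in \cite{AG} does not address, and it also takes care of the boundary.
\item We recover convergence for mixed-strategy games (Section~\ref{sec:games}). An example shows that the Lipschitz constant used for this application in \cite{AG} has to be corrected (Section~\ref{sec:example}).
\end{itemize}

\subsection*{Notation and definitions}
We work in $\R^n$ with the Euclidean inner product and norm. For $T\colon\R^n\rightrightarrows\R^n$, we write $\dom T=\{a\mid Ta\ne\varnothing\}$ and $\zer T=\{a\mid 0\in Ta\}$. The operator $T$ is monotone if $\ip{v-w}{a-b}\ge0$ whenever $v\in Ta$ and $w\in Tb$. It is strongly monotone if this holds with $c\|a-b\|^2$ in place of $0$, for some $c>0$. It is maximally monotone if it is monotone and has no proper monotone extension.

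\begin{definition}[Legendre function and Bregman distance]
A closed proper convex function $\varphi$ is Legendre if $\inte\dom\varphi\neq\varnothing$, $\varphi$ is continuously differentiable and strictly convex on this set, and $\partial\varphi$ is empty outside it. For $b\in\inte\dom\varphi$, we set
\[
\dist_\varphi(a,b)=\varphi(a)-\varphi(b)-\ip{\nabla\varphi(b)}{a-b}\ \ge 0 .
\]
The function $\varphi$ is $\sigma$-strongly convex on $C\subseteq\inte\dom\varphi$ if $\dist_\varphi(a,b)\ge\frac\sigma2\|a-b\|^2$ for all $a,b\in C$. \eod
\end{definition}

We rely on two textbook results.

\begin{fact}[{\cite[Thm.~20.25, Cor.~25.5(ii)]{BC}}]\label{f:sum}
If $A$ is maximally monotone, $\psi$ is closed, proper, and convex, and $\dom A\cap\inte\dom\partial\psi\ne\varnothing$, then $\partial\psi+A$ is maximally monotone. \eod
\end{fact}

\begin{fact}[{\cite[Prop.~12.54]{RW}}]\label{f:inv}
If $T$ is maximally monotone and strongly monotone, then $T^{-1}$ is everywhere defined, single-valued, and Lipschitz continuous. \eod
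\end{fact}

\section{Monotone inclusions and the Bregman splitting}\label{sec:setting}

Given $A\colon\R^n\rightrightarrows\R^n$, $B\colon\R^n\to\R^n$, and a regularizer $\varphi$, let
\[
U=\inte\dom\varphi,\qquad C=U\cap\dom A,\qquad Z=U\cap\zer(A+B)\subseteq C .
\]

\begin{assumption}\label{as:op}
The operator $A$ is maximally monotone, $A+B$ is monotone, $B$ is $\ell$-Lipschitz on $C$ with $\ell>0$, and $Z\neq\varnothing$. \eod
\end{assumption}

\begin{assumption}\label{as:phi}
The regularizer has the form $\varphi(\omega)=\sum_{j=1}^n\varphi_j(\omega^j)$, where each $\varphi_j$ is a Legendre function on $\R$, and it is $\sigma$-strongly convex on $C$ with $\sigma>0$. \eod
\end{assumption}

With positive step sizes $\Gamma=\diag(\gamma_1,\dots,\gamma_n)$ and initial points $\omega_0\in U$ and $\omega_{-1}\in\R^n$, the B-FoRB iteration reads
\begin{equation}\label{eq:bforb}
\omega_{k+1}=(\nabla\varphi+\Gamma A)^{-1}\big(\nabla\varphi(\omega_k)-\Gamma(2B\omega_k-B\omega_{k-1})\big),\qquad k\ge0 .
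\end{equation}
Any sequence satisfying \eqref{eq:bforb} lies in $\dom(\nabla\varphi+\Gamma A)=C$ from $k=1$ on.

\subsection*{Problem statement}
We want to show that, if every $\gamma_j$ is below $\sigma/(2\ell)$, then \eqref{eq:bforb} defines a unique sequence and this sequence converges to a point of $Z$.

\section{Convergence via a path inequality}

\subsection{Convergence of the splitting method}\label{sec:main}

As in \cite{AG}, we absorb the step sizes into the regularizer. Let
\[
\psi(\omega)=\sum_{j=1}^n\frac{\varphi_j(\omega^j)}{\gamma_j},\qquad D=\dist_\psi,\qquad \kappa=\frac{2\ell}{\sigma}\max_j\gamma_j ,
\]
so that the step-size condition is $\kappa<1$. The subdifferential $\partial\psi=\Gamma^{-1}\partial\varphi$ equals $\nabla\psi$ on $U$ and is empty elsewhere. Each $\dist_{\varphi_j}$ is nonnegative, hence $D\ge\dist_\varphi/\max_j\gamma_j$, and Assumption~\ref{as:phi} gives
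\begin{equation}\label{eq:sc}
\ell\|a-b\|^2\le\kappa\,D(a,b)\qquad\text{for all }a,b\in C .
\end{equation}
Next, we define
\[
u_k=\nabla\psi(\omega_k)-B\omega_k+B\omega_{k-1}.
\]
After multiplication by $\Gamma^{-1}$, iteration \eqref{eq:bforb} says that $u_k-B\omega_k\in(\nabla\psi+A)\omega_{k+1}$. Adding $B\omega_{k+1}-\nabla\psi(\omega_{k+1})$ to both sides turns this into
\begin{equation}\label{eq:incl}
u_k-u_{k+1}\in(A+B)\,\omega_{k+1}.
\end{equation}

The following lemma bounds the sum of the Bregman distances along the path $\omega_m,\omega_{m+1},\dots,\omega_t,z$, independently of $t$.

\begin{lemma}[Path inequality]\label{le:path}
Let Assumptions~\ref{as:op} and~\ref{as:phi} hold, and let $(\omega_k)$ satisfy \eqref{eq:bforb}. For all $z\in Z$ and $t\ge m\ge2$,
\begin{equation}\label{eq:path}
\begin{split}
&(1-\kappa)\Big(\sum_{k=m}^{t-1}D(\omega_{k+1},\omega_k)+D(z,\omega_t)\Big)\\
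&\qquad\le\psi(z)-\psi(\omega_m)-\ip{u_m}{z-\omega_m}+\ell\|\omega_m-\omega_{m-1}\|^2 .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:path}.
\end{proof}

We use \eqref{eq:path} twice. With $m=2$, it produces a cluster point in $Z$. With $z$ equal to that cluster point and $m$ large, it shows that the whole sequence converges.

\begin{theorem}[Convergence of B-FoRB]\label{th:main}
Let Assumptions~\ref{as:op} and~\ref{as:phi} hold, and let $\gamma_j\in(0,\frac{\sigma}{2\ell})$ for all $j$. For any $\omega_0\in U$ and $\omega_{-1}\in\R^n$, iteration \eqref{eq:bforb} defines a unique sequence $(\omega_k)_{k\ge1}$ in $\inte\dom\varphi\cap\dom A$, and this sequence converges to a point of $\zer(A+B)\cap\inte\dom\varphi$. \eod
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{th:main} contains \cite[Thm.~1]{AG}. That result has the same conclusion and the same step sizes, and it assumes in addition that $B$ and $A+B$ are maximally monotone, that $B$ is globally Lipschitz, and that $\omega_{-1}=\omega_0$. In the Hilbert space setting, monotonicity of $B$ was already dispensed with in \cite{MBG}. Our proof also applies when strong convexity is measured in another norm, provided that $\ell$ is the Lipschitz constant from that norm to its dual. \eod
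\end{remark}

\begin{remark}[Comparison with earlier proofs]
The proof in \cite[App.~A]{AG} follows \cite[Thm.~2.5]{MT}. Three parts of it are no longer needed.
\begin{itemize}
\item \emph{The energy and its lower bound.} Telescoping along the iterates alone leaves the term $\ip{B\omega_t-B\omega_{t-1}}{z-\omega_t}$, which has no sign. In \cite{MT,AG}, and also in \cite[Prop.~2.2]{KLL}, part of the last squared step is held in reserve and a second estimate absorbs this term. Our path ends at $z$, so no terminal term is left.
\item \emph{The limit of the distances and the uniqueness of cluster points.} We need neither the convergence of $D(z,\omega_k)$ for every $z\in Z$ nor a comparison of two cluster points. One convergent subsequence is enough.
\item \emph{The boundary theorem and the closed graph.} In \cite{AG}, cluster points are shown to be interior by \cite[Thm.~3.8(ii)]{BB} and to be solutions by the maximality of $A+B$. Here, one convexity inequality bounds $\nabla\psi(\omega_k)$, and both properties follow from the continuity of the backward step.
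\end{itemize}
Facts~\ref{f:sum} and~\ref{f:inv} concern only the backward step, and some result of this kind is needed in any case. Indeed, \cite[App.~A]{AG} shows that $(\nabla\varphi+\Gamma A)^{-1}$ is single-valued on its domain, but not that its argument in \eqref{eq:bforb} belongs to that domain. \eod
\end{remark}

\subsection{Mixed-strategy generalized Nash equilibrium seeking}\label{sec:games}

In the games of \cite{AG}, the collective decision $\xi=(x,y)$ consists of mixed strategies $x$ in a product of simplices $\mathcal X$ and continuous variables $y$ in a nonempty compact convex set $\mathcal Y$. The pseudogradient $F$ of the game is monotone. We write the local and the shared constraints as $g(\xi)\le0$ and $h(\xi)\le0$, where $g$ and $h$ have convex, continuously differentiable components, and we denote their multipliers by $\mu$ and $\lambda$.

For $\omega=(\xi,\mu,\lambda)$, let $A$ be the normal cone operator of the set $\{\omega\mid\xi\in\mathcal X\times\mathcal Y,\ \mu\ge0,\ \lambda\ge0\}$, and let $B=B_F+B_g+B_h$, where
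\begin{gather*}
B_F\omega=(F(\xi),0,0),\qquad B_g\omega=(\nabla g(\xi)^\top\mu,-g(\xi),0),\\
B_h\omega=(\nabla h(\xi)^\top\lambda,0,-h(\xi)).
\end{gather*}
The inclusion $0\in(A+B)\omega$ is the Karush--Kuhn--Tucker system with a common multiplier $\lambda$. The component $\xi$ of a solution is called a variational mixed-strategy generalized Nash equilibrium (MS-GNE). Algorithm~1 of \cite{AG} is iteration \eqref{eq:bforb} with
\[
\varphi(\omega)=\sum_j x^j\ln x^j+\tfrac12\|(y,\mu,\lambda)\|^2 .
\]

\begin{corollary}\label{co:game}
Let $B_F$, $B_g$, and $B_h$ be Lipschitz on $\dom A$ with positive constants $\ell_F$, $\ell_g$, and $\ell_h$, and let $A+B$ have a zero with $x>0$ componentwise. If $x_0>0$ and all step sizes lie in $\big(0,\frac1{2(\ell_F+\ell_g+\ell_h)}\big)$, then $(x_k,y_k)$ converges to a variational MS-GNE. \eod
\end{corollary}
\begin{proof}
See Appendix~\ref{ap:game}.
\end{proof}

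\section{Illustrative example}\label{sec:example}

Corollary~\ref{co:game} uses the sum of the three Lipschitz constants, whereas \cite[Lemma~1, Thm.~2]{AG} use their maximum. We now show that the maximum is not sufficient. This concerns only the application to games and does not affect \cite[Thm.~1]{AG}.

Consider one agent with a single integer action, so that $x=1$, with $\mathcal Y=[-1,1]$, cost $-y$, and $g(\xi)=h(\xi)=y$. Slater's condition holds, and $(x,y,\mu,\lambda)=(1,0,\frac12,\frac12)$ belongs to $Z$. We can take $\ell_F=\ell_g=\ell_h=1$, so the maximum would allow all step sizes to equal $1/\sqrt6<1/2$.

Let $\omega_0=\omega_{-1}=(1,\frac14,\frac12,\frac12)$. By symmetry, $\mu_k=\lambda_k$ for all $k$. As long as the projections in $(y,\mu,\lambda)$ are inactive, the complex number $\zeta_k=y_k+\mathrm i\sqrt2(\lambda_k-\frac12)$ satisfies
\[
\zeta_{k+1}=\zeta_k+\tfrac{\mathrm i}{\sqrt3}(2\zeta_k-\zeta_{k-1}),\qquad \zeta_0=\zeta_{-1}=\tfrac14 .
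\]
The characteristic roots are $\alpha=e^{\mathrm i\pi/3}$ and $\beta=e^{\mathrm i\pi/6}/\sqrt3$, and the solution is $\zeta_k=\frac14(\alpha^{k-1}+\alpha\beta^k)$. Since $|\zeta_k|\le\frac12$, we have $|y_k|<1$ and $\lambda_k>0$, so these projections never become active. Therefore $y_k=\frac14\cos((k-1)\pi/3)+o(1)$, which does not converge.

\section{Conclusion}

The convergence of the Bregman forward-reflected-backward splitting follows from one summation by parts along a trajectory that is extended to end at a solution. The argument needs a solution in the interior of the domain of the regularizer, which for games means a fully mixed equilibrium. We have not examined whether the path inequality also shortens the boundary analysis of \cite{Orabona}.

\appendix

\section{Proof of Lemma~\ref{le:path}}\label{ap:path}

Let $p_k=\omega_k$ for $k\le t$, and let $p_{t+1}=z$. Write $d_k=\|p_{k+1}-p_k\|$ and $S=\sum_{k=m}^tD(p_{k+1},p_k)$, which is the bracket in \eqref{eq:path}.

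For $m\le k\le t$, we have $\ip{u_k-u_{k+1}}{p_{k+1}-z}\ge0$. If $k<t$, this follows from \eqref{eq:incl}, $0\in(A+B)z$, and the monotonicity of $A+B$. If $k=t$, the second factor is zero. Summing by parts, we obtain
\[
\ip{u_m}{z-\omega_m}\le\sum_{k=m}^t\ip{u_k}{p_{k+1}-p_k}.
\]
By the definitions of $u_k$ and $D$ and the Lipschitz continuity of $B$, each term satisfies
\[
\ip{u_k}{p_{k+1}-p_k}\le\psi(p_{k+1})-\psi(p_k)-D(p_{k+1},p_k)+\ell\,d_{k-1}d_k .
\]
Finally, $2d_{k-1}d_k\le d_{k-1}^2+d_k^2$ and \eqref{eq:sc} give
\[
\ell\sum_{k=m}^td_{k-1}d_k\le\ell\sum_{k=m-1}^td_k^2\le\ell\,d_{m-1}^2+\kappa S .
\]
Altogether, $\ip{u_m}{z-\omega_m}\le\psi(z)-\psi(\omega_m)-(1-\kappa)S+\ell\,d_{m-1}^2$, which is \eqref{eq:path}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

\textit{Existence of the iterates:}
The operator $\nabla\psi+A=\partial\psi+A$ has domain $C\supseteq Z\ne\varnothing$, and $\dom\partial\psi=U$ is open, so it is maximally monotone by Fact~\ref{f:sum}. It is strongly monotone by \eqref{eq:sc}, because $\ip{\nabla\psi(a)-\nabla\psi(b)}{a-b}=D(a,b)+D(b,a)$. By Fact~\ref{f:inv}, its inverse is a continuous map $R\colon\R^n\to C$. Hence \eqref{eq:bforb} defines a unique sequence, namely
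\begin{equation}\label{eq:R}
\omega_{k+1}=R(u_k-B\omega_k)\in C .
\end{equation}

\textit{Compactness:}
Fix $z\in Z$ and take $m=2$ in \eqref{eq:path}. Since $\kappa<1$, both $\sum_kD(\omega_{k+1},\omega_k)$ and $\sup_kD(z,\omega_k)$ are finite. By \eqref{eq:sc}, $\omega_{k+1}-\omega_k\to0$ and $(\omega_k)$ is bounded, and then $(B\omega_k)$ is bounded too. Choose $r>0$ such that the closed ball of radius $r$ about $z$ lies in $U$. For every unit vector $e$, the inequality $D(z+re,\omega_k)\ge0$ reads
\[
r\ip{\nabla\psi(\omega_k)}{e}\le D(z,\omega_k)+\psi(z+re)-\psi(z).
\]
The right-hand side is bounded uniformly in $k$ and $e$, so $(\nabla\psi(\omega_k))$ is bounded. The arguments of $R$ in \eqref{eq:R} thus lie in a closed ball, and $(\omega_k)_{k\ge1}$ lies in its image, which is a compact subset of $C$.

\textit{Convergence:}
Choose an infinite set of indices $K$ such that $\omega_m\to\bar z\in C$ along $m\in K$. Along $K$, we also have $\omega_{m\pm1}\to\bar z$, and hence $u_m\to\nabla\psi(\bar z)$. In the limit, \eqref{eq:R} becomes $\bar z=R(\nabla\psi(\bar z)-B\bar z)$, that is, $-B\bar z\in A\bar z$. So $\bar z\in Z$, and we may take $z=\bar z$ in \eqref{eq:path}. The right-hand side then tends to $0$ along $K$, and so does $\sup_{t\ge m}D(\bar z,\omega_t)$. By \eqref{eq:sc}, $\omega_t\to\bar z$. \hfill$\blacksquare$

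\section{Proof of Corollary~\ref{co:game}}\label{ap:game}

As the normal cone operator of a nonempty closed convex set, $A$ is maximally monotone. For $\omega,\omega'\in\dom A$, the convexity of $g$ and $\mu,\mu'\ge0$ give
\begin{align*}
\ip{B_g\omega-B_g\omega'}{\omega-\omega'}
&=\ip{\mu}{g(\xi')-g(\xi)-\nabla g(\xi)(\xi'-\xi)}\\
&\quad+\ip{\mu'}{g(\xi)-g(\xi')-\nabla g(\xi')(\xi-\xi')}\ge0 .
\end{align*}
The same computation applies to $B_h$, and $B_F$ is monotone, so $A+B$ is monotone. By the triangle inequality, $B$ is Lipschitz on $\dom A$ with constant $\ell=\ell_F+\ell_g+\ell_h$. On the convex set $C$ we have $0<x^j\le1$, hence $\nabla^2\varphi\succeq I$, and Assumption~\ref{as:phi} holds with $\sigma=1$. Since $Z\ne\varnothing$ and $\omega_0\in U$ by hypothesis, Theorem~\ref{th:main} applies. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{APFS}
I.~Anagnostides, I.~Panageas, G.~Farina, and T.~Sandholm, \emph{On last-iterate convergence beyond zero-sum games}, arXiv:2203.12056, 2022.

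\bibitem{AG}
W.~Ananduta and S.~Grammatico, \emph{Bregman algorithms for mixed-strategy generalized Nash equilibrium seeking in a class of mixed-integer games}, arXiv:2105.05687, 2021.

\bibitem{BB}
H.~H. Bauschke and J.~M. Borwein, \emph{Legendre functions and the method of random Bregman projections}, J. Convex Anal., 4 (1997), pp.~27--67.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{IRS}
C.~Izuchukwu, S.~Reich, and Y.~Shehu, \emph{Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces}, arXiv:2206.08240, 2022.

\bibitem{JM}
R.~Jiang and A.~Mokhtari, \emph{Generalized optimistic methods for convex-concave saddle point problems}, arXiv:2202.09674, 2022.

\bibitem{KLL}
G.~Kotsalis, G.~Lan, and T.~Li, \emph{Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation}, arXiv:2011.02987, 2020.

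\bibitem{MT}
Y.~Malitsky and M.~K. Tam, \emph{A forward-backward splitting method for monotone inclusions without cocoercivity}, SIAM J. Optim., 30 (2020), pp.~1451--1472.

\bibitem{MP}
D.~Mart\'inez-Rubio and S.~Pokutta, \emph{Beyond short steps in Frank-Wolfe algorithms}, arXiv:2501.18773, 2025.

\bibitem{MBG}
M.~Morin, S.~Banert, and P.~Giselsson, \emph{Nonlinear forward-backward splitting with momentum correction}, arXiv:2112.00481, 2021.

\bibitem{Orabona}
F.~Orabona, \emph{Last-iterate convergence of optimistic multiplicative weight update}, arXiv:2606.11773, 2026.

\bibitem{Popov}
L.~D. Popov, \emph{A modification of the Arrow--Hurwicz method for search of saddle points}, Math. Notes, 28 (1980), pp.~845--848.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Shehu}
Y.~Shehu, \emph{The sharp step-size constant for one-call reflection splittings on monotone inclusions}, arXiv:2609.18373, 2026.

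\end{thebibliography}
\end{document}
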